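\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{examp}[thm]{Example}
\newtheorem{quest}[thm]{Question}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\fc}{fc}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\FCH}{FCH}
\DeclareMathOperator{\FCP}{FCP}
\DeclareMathOperator{\UFC}{UFC}
\DeclareMathOperator{\ISO}{ISO}
\DeclareMathOperator{\Ent}{H}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\newcommand{\UHIT}{\mathcal{UHIT}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sm}{\setminus}
\newcommand{\ol}{\overline}

\begin{document}

\title{Full clauses without expansion:\\ isolated solutions of hitting clause-sets\\ and covering systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
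\maketitle

\begin{abstract}
Kullmann and Zhao constructed unsatisfiable hitting clause-sets (UHITs) of deficiency $k$ with $S_2(k) \ge k+1$ full clauses, where $S_2$ is the Smarandache primitive function. Their full clauses come in pairs, obtained by splitting a clause on a variable. We ask how far one can get by other means. Call a full clause \emph{unpaired} if no other full clause differs from it in exactly one sign.

Our main result is that a UHIT of deficiency $k$ with at least $k-t$ full clauses has at most $t^{2+o(1)}$ unpaired full clauses, uniformly in $k$, and that $\Omega(t^2/\log^2 t)$ can occur. It rests on a bound of independent interest: a hitting clause-set with $m$ clauses has at most $m^{2+o(1)}$ isolated solutions. The exponent $2$ is optimal here as well.

For UHITs in which no two clauses arise by splitting one clause, the maximal number of full clauses lies between $k - O(k^{4/7})$ and $k - k^{1/2-o(1)}$ for all large $k$. The lower bound comes from the Hamming code of length $7$, and for infinitely many $k$ it holds for irreducible UHITs. The exact exponent for this subclass remains open.

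For the corresponding problem on disjoint covering systems of the integers we determine the order of magnitude. If such a system is irreducible and its moduli have a composite least common multiple $N$, then the number of classes of modulus $N$ is $O(m^3)$, where $m$ counts the other classes. The exponent $3$ is attained.
\end{abstract}

\noindent\textbf{\textit{Keywords}} minimal unsatisfiability, hitting clause-sets, subcube partitions, deficiency, full clauses, full subsumption resolution, isolated solutions, tournaments, disjoint covering systems

\tableofcontents

\section{Introduction}

We study unsatisfiable hitting clause-sets whose number of full clauses is close to the largest value that their deficiency allows. Such clause-sets can be produced by splitting clauses. We determine to what extent splitting is forced.

The definitions are quickly given in geometric terms. A clause over the variables $1,\dots,n$ is identified with the subcube of $\{0,1\}^n$ formed by the assignments which falsify it. A clause-set is \emph{hitting} if its subcubes are pairwise disjoint, and it belongs to $\UHIT$ if they partition the whole cube. The \emph{deficiency} $\delta(F)$ is the number of clauses minus the number of occurring variables. A clause containing all these variables is \emph{full}. So the full clauses are the single points of the partition, and $\fc(F)$ denotes their number. An \emph{fs-pair} (``full subsumption pair'') consists of two clauses $E \cup \{v\}$ and $E \cup \{\ol v\}$, the two halves of one subcube. A full clause of $F$ is \emph{unpaired} if it belongs to no fs-pair of $F$, and $F$ is \emph{pair-free} if it contains no fs-pair at all. For example
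\[
  \mathcal F_3 := \{000,\ 111,\ 10{*},\ {*}10,\ 0{*}1\} \in \UHIT
\]
is pair-free, with deficiency $2$ and two full clauses.

Let $\FCH(k)$ be the maximum of $\fc(F)$ over $F \in \UHIT$ with $\delta(F)=k$, and let $S_2(k)$ be the least $n$ with $2^k \mid n!$. Kullmann and Zhao \cite{KZ15} proved $\FCH(k) \ge S_2(k) \ge k+1$ by ``full expansion'', which splits several full clauses on one new variable. Thus all their full clauses are paired. A count of binary digits shows that the value $S_2(k)$ cannot be increased (Lemma \ref{lem:S2}). That count says nothing about structure, and our subject is whether clause-sets of a different kind can come close to this value. We measure closeness by the \emph{shortfall}
\[
  \sh(F) := \delta(F) - \fc(F).
\]
If the shortfall is negative, then every full clause is paired. If it is at most $t$, then the largest possible number of unpaired full clauses turns out to be $t^{2+o(1)}$, however large $F$ may be.

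\subsection{Background}

Full clauses were introduced into the theory of minimal unsatisfiability as a tool for studying the minimum variable degree \cite{KZ14,KZ15}. In \cite[Lemma 7.1]{KZ15} it is shown that they are all paired if some variable occurs only in full clauses. Our results replace this hypothesis by a purely numerical one.

Pair-free clause-sets appear in the classification of $\UHIT$ in \cite{KZ16}, together with a stronger notion. A partition is \emph{irreducible} if no union of at least two, but not all, of its parts is a subcube. With more than two parts, irreducible implies pair-free. The notion comes from covering systems \cite{Korec,BFF}. Irreducible partitions were studied further in \cite{PS,FHK,Irr}, where sizes and numbers of points are compared with the dimension $n$. For example, \cite{FHK} constructs irreducible partitions with $2^{n-2}$ points and $3 \cdot 2^{n-3}$ edges, so that two fifths of the parts are points. The deficiency leads us to compare the points with the other parts instead. We will see that almost all parts of an irreducible partition can be points.

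Unpaired full clauses correspond to isolated solutions of the remaining clauses. For clause-sets of bounded width, isolated solutions are counted by the Satisfiability Coding Lemma \cite{PPZ}. Here there is no bound on the width, and $m$ arbitrary clauses can have $2^{m/2}$ isolated solutions. A standard way to exploit the hitting property is to pass to a decision tree, but this has a quasi-polynomial cost which cannot be made polynomial \cite{FHRSV}. We know of no earlier polynomial bound on the number of isolated solutions of hitting clause-sets.

\subsection{The upper bound}

The $n$ neighbours of an isolated solution $x$ lie in $n$ different subcubes, and the disjointness of these subcubes yields a tournament on the variables. An optimal strategy for the associated game picks one of the subcubes at random, so that each variable is fixed by it with probability at least $1/2$. One expects this subcube to reveal half of the information in $x$, which would give the exponent $2$.

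The difficulty is that the subcube gives a wrong value to one variable, and does not say to which. Locating that variable can be expensive. For non-boolean variables the loss is real, and the exponent becomes $3$. For boolean variables we recover the loss in two steps: we describe the expensive variables last, in a suitable random order, and we compare $x$ with other solutions at distance two.

Several ingredients are borrowed. The entropy estimates are in the spirit of Shearer's lemma \cite{CGFS}. Related pairwise comparisons of disjoint subcubes are used in query complexity \cite{BHT}. For tournament games see \cite{FR}. The symmetry of the random order is the ``balanced contributions'' property of weighted Shapley values \cite{HM}. We prove everything we use, apart from the minimax theorem, the basic properties of entropy and classical number theory.

\subsection{Overview on results}

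Theorem \ref{thm:iso} bounds the number of isolated solutions of $m$ pairwise clashing clauses by $m^{2+o(1)}$. Lemma \ref{lem:kernel} replaces $m$ by the deficiency. Together with a construction this gives the main result, Theorem \ref{thm:main}, on unpaired full clauses. Theorem \ref{thm:irr} constructs irreducible clause-sets of shortfall $O(k^{4/7})$ for infinitely many deficiencies $k$, and Theorem \ref{thm:pairfree} gives the bounds for pair-free clause-sets for all large $k$. Finally Theorem \ref{thm:cover} proves the cubic bound for covering systems and non-boolean variables, which is sharp up to a constant factor by Example \ref{exp:cover}.

\section{Preliminaries}

Logarithms and entropies have base $2$. We use $[n] := \{1,\dots,n\}$, and $\mathbf 1(P) \in \{0,1\}$ is the truth value of a statement $P$. All implied constants are absolute.

For a clause-set $F$ let $c(F)$ be the number of clauses and $n(F)$ the number of occurring variables, so that $\delta(F) = c(F)-n(F)$. The variables of a clause $C$ form the set $\var(C)$; these are the coordinates fixed by its subcube. For $j \in \var(C)$ let $C(j)$ be the fixed value. We say that $C$ \textbf{covers} $x \in \{0,1\}^n$ if $x_j = C(j)$ for all $j \in \var(C)$. A \textbf{solution} of a clause-set is a point covered by none of its clauses. By $x \oplus i$ we denote $x$ with coordinate $i$ flipped. A solution $x$ is \textbf{isolated} if no $x \oplus i$, $i \in [n]$, is a solution.

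\subsection{Full clauses}

Consider $F \in \UHIT$ with variables $[n]$, and let $G$ be the set of its non-full clauses. The full clauses of $F$ are exactly the solutions of $G$ in $\{0,1\}^n$, and the unpaired ones are exactly the isolated solutions. Moreover
\begin{equation}\label{eq:sh}
  \sh(F) = c(G) - n.
\end{equation}
Conversely, a hitting clause-set becomes an element of $\UHIT$ when each of its solutions is added as a full clause.

As our point of departure we record the short reason why the lower bound of \cite[Theorem 5.5]{KZ15} is exact, as conjectured there. It is not used later.

\begin{lem}\label{lem:S2}
  $\FCH(k) \le S_2(k)$ for all $k \ge 1$.
\end{lem}
\begin{proof}
Let $\delta(F)=k$ and $f := \fc(F) \ge 1$, and let $\nu$ be the binary digit sum. The number $2^n-f$ is a sum of $c(G)$ powers of two, and so $c(G) \ge \nu(2^n-f) = n - \nu(f-1)$. By \eqref{eq:sh} we get $k > (f-1) - \nu(f-1)$. By Legendre's formula the right-hand side is the exponent of $2$ in $(f-1)!$. Hence $S_2(k) \ge f$.
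\end{proof}

\subsection{The three quantities}

\begin{defi}
We consider the following suprema.
\begin{itemize}
\item $\ISO(m)$ is the supremum of the number of isolated solutions over all hitting clause-sets with at most $m$ clauses.
\item $\UFC(t)$ is the supremum of the number of unpaired full clauses over all $F \in \UHIT$ with $\sh(F) \le t$ (and any deficiency).
\item $\FCP(k)$ is the supremum of $\fc(F)$ over all pair-free $F \in \UHIT$ with $\delta(F)=k$.
\end{itemize}
\end{defi}

Already the finiteness of $\UFC(t)$ depends on the hitting property:

\begin{examp}
For $r \ge 2$, the $2r$ binary clauses expressing $v_1 \leftrightarrow v_1', \dots, v_r \leftrightarrow v_r'$ have $2^r$ solutions, all isolated. Adding these as full clauses yields a minimally unsatisfiable pair-free clause-set with $2^r$ full clauses and shortfall $0$.
\end{examp}

\section{The tournament of an isolated solution}

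In this section and the next, $G$ is a hitting clause-set with $m$ clauses over the variables $[n]$, and $X \ne \emptyset$ is its set of isolated solutions.

\subsection{Critical clauses}

\begin{defi}
For $x \in X$ and $i \in [n]$, the \textbf{critical clause} $C_i(x)$ is the unique clause of $G$ covering $x \oplus i$.
\end{defi}

Since $C_i(x)$ does not cover $x$, it contains the variable $i$, and $i$ is the only variable on which it disagrees with $x$. In particular $C_1(x),\dots,C_n(x)$ are distinct, and $m \ge n$.

\begin{lem}\label{lem:tour}
For $x \in X$ and $i \ne j$ we have $j \in \var(C_i(x))$ or $i \in \var(C_j(x))$.
\end{lem}
\begin{proof}
Otherwise both clauses cover $x \oplus i \oplus j$.
\end{proof}

We turn this into a game, in which mutual containment counts as a tie:
\[
  M_x(i,j) := \tfrac12 \Big( 1 + \mathbf 1\big(j \in \var(C_i(x))\big) - \mathbf 1\big(i \in \var(C_j(x))\big) \Big).
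\]

\begin{lem}\label{lem:game}
Consider $x \in X$.
\begin{enumerate}
\item $M_x(i,j)+M_x(j,i)=1$, and so $M_x(i,i)=1/2$.
\item $0 \le M_x(i,j) \le \mathbf 1(j \in \var(C_i(x)))$.
\item If $n \ge 1$, there is a probability distribution $p_x$ on $[n]$ with $\sum_i p_x(i) M_x(i,j) \ge 1/2$ for all $j$.
\end{enumerate}
\end{lem}
\begin{proof}
Part 1 holds by definition, and Part 2 by Lemma \ref{lem:tour}. Part 3 is the minimax theorem for the antisymmetric matrix with entries $M_x(i,j)-1/2$.
\end{proof}

\subsection{From the number of clauses to the deficiency}

\begin{lem}\label{lem:kernel}
With $t := m-n \ge 0$ we have $|X| \le \ISO(3t+3)$.
\end{lem}
\begin{proof}
Fix $x \in X$, and let $W$ be the set of variables which are not constant on $X$. Consider $w \in W$, and choose $x' \in X$ with $x'_w \ne x_w$. If $i \ne w$ and $w \in \var(C_i(x))$, then $C_i(x)$ gives $w$ the value $x_w$. None of the $n-1$ clauses $C_j(x')$, $j \ne w$, does so. Hence there are at most $m-(n-1)=t+1$ such $i$. Lemma \ref{lem:tour} now gives $\binom{|W|}{2} \le |W|(t+1)$, and so $|W| \le 2t+3$.

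Let $Z$ be the subcube of all points which agree with $x$ outside $W$. The $n-|W|$ clauses $C_i(x)$, $i \notin W$, are disjoint from $Z$. So the non-empty intersections of $Z$ with clauses of $G$ form a hitting clause-set over $W$ with at most $t+|W| \le 3t+3$ clauses. All elements of $X$ lie in $Z$, and they are isolated solutions of this clause-set.
\end{proof}

By \eqref{eq:sh} we obtain:

\begin{corol}\label{cor:kernel}
If $F \in \UHIT$ and $\fc(F) > \delta(F)$, then every full clause of $F$ is paired. For $t \ge 0$ we have $\UFC(t) \le \ISO(3t+3)$.
\end{corol}

\section{On the number of isolated solutions}

The goal of this section is Theorem \ref{thm:iso}. In Subsection \ref{sec:hint} we describe a point with the help of a clause which may be wrong in a few places. In Subsection \ref{sec:heavy} we distribute the information in an isolated solution over the variables. Subsections \ref{sec:order} and \ref{sec:exchange} deal with the variables to which $p_x$ gives large probability.

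\subsection{Coding with a hint}\label{sec:hint}

A \emph{sub-probability} is a non-negative function with sum at most $1$. By Gibbs' inequality, $\Ent(x) \le \EE[-\log Q(x)]$ for every sub-probability $Q$ on the finite range of a random variable $x$. Now let $C$ be a second random variable, with at most $m$ values, and let a sub-probability $Q_C$ be given for each value. We have $\Ent(C) = \Ent(C \mid x) + \Ent(x) - \Ent(x \mid C)$. Applying Gibbs' inequality conditionally on $C$ we get
\begin{equation}\label{eq:gibbs}
  \log m \ \ge\ \Ent(C \mid x) + \Ent(x) - \EE[-\log Q_C(x)].
\end{equation}

Consider a random vector $y' = (y'_1,\dots,y'_n)$ with finite support $Y$. For $y \in Y$ let
\[
  \ell_j(y) := -\log \Pr[\,y'_j = y_j \mid y'_1=y_1,\dots,y'_{j-1}=y_{j-1}\,] \ \ge 0,
\]
so that $\sum_j \ell_j(y) = -\log \Pr[y'=y]$. The coordinates need not be boolean.

\begin{lem}\label{lem:hint}
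For every partial assignment $\gamma$ and $0 < \theta \le 1/2$ there is a sub-probability $Q_{\gamma,\theta}$ on $Y$ with the following property. If $y \in Y$, and if the domain of $\gamma$ is split into the set $S$ where $\gamma$ agrees with $y$ and the set $D$ where it disagrees, then
\[
  -\log Q_{\gamma,\theta}(y) \le \sum_{j \notin S} \ell_j(y) + |D| \log \frac1\theta + 2\theta \sum_j \min(\ell_j(y),1).
\]
\end{lem}
\begin{proof}
Let $Q_{\gamma,\theta}(y) := \prod_j q_j$, where $q_j := 2^{-\ell_j(y)}$ outside the domain of $\gamma$, while inside the domain
\[
  q_j := (1-\theta)\, \mathbf 1(y_j = \gamma(j)) + \theta\, 2^{-\ell_j(y)}.
\]
For fixed $y_1,\dots,y_{j-1}$, the sum of $q_j$ over the possible $y_j$ is at most $1$. So we have a sub-probability. For $j \in D$ we have $-\log q_j = \ell_j(y) + \log(1/\theta)$. For $j \in S$ we have $q_j = 1-z$ with $z = \theta(1-2^{-\ell_j(y)}) \le \theta \min(\ell_j(y),1)$, and $-\log(1-z) \le 2z$ holds for $0 \le z \le 1/2$.
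\end{proof}

\subsection{Heavy variables}\label{sec:heavy}

Let $L := \log |X|$. We assume $L \ge 16$, and fix an integer $h$ with $2 \le h \le L$. For every $x \in X$ fix $p_x$ according to Lemma \ref{lem:game}. A variable $j$ is \textbf{heavy} for $x$ if $p_x(j) \ge 1/h$. There are at most $h$ such variables.

First we overwrite the heavy variables by default values. We define $y(x) \in \{0,1\}^n$ for all $x \in X$ simultaneously, one coordinate after another. At step $j$, group the $x \in X$ according to $y_1(x),\dots,y_{j-1}(x)$. In each group let $\beta$ be a most frequent value of $x_j$ among the members for which $j$ is not heavy ($\beta := 0$ if there are none). Put $y_j(x) := \beta$ if $j$ is heavy for $x$, and $y_j(x) := x_j$ otherwise.

For the rest of the section, $\ell_j$ refers to the distribution of $y(x)$ for uniform $x \in X$. By the choice of $\beta$,
\begin{equation}\label{eq:default}
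  \ell_j(y(x)) \le 1 \quad \text{if $j$ is heavy for $x$.}
\end{equation}
Let $A(x) = \{a_1(x) < \dots < a_s(x)\}$ be the set of variables on which $x$ and $y(x)$ differ. They are heavy, and so $s \le h$. Clearly $y(x)$ and $A(x)$ determine $x$. We often omit the argument $x$.

The \textbf{type} of $x$ is the tuple $(\rho_1,\dots,\rho_s)$ with $\rho_t := \lfloor h^2 p_x(a_t) \rfloor / h^2 > 0$. There are at most $(h^2+1)^h$ types. Let $X'$ be the set of solutions of a most frequent type, so that
\begin{equation}\label{eq:type}
  \log |X'| \ge L - h \log(h^2+1).
\end{equation}
From now on $x$ is uniform in $X'$, and $s,\rho_1,\dots,\rho_s$ are constants. The elements of $[s]$ are called \emph{labels}. For a set $B$ of labels let
\[
  \varphi_x(B) := -\log \Pr[\, a_t(x') = a_t(x) \text{ for all } t \in B \mid y(x') = y(x) \,],
\]
where $x'$ is uniform in $X'$.

\begin{defi}
For a linear order $\sigma$ of the labels and $x \in X'$, the \textbf{weights} $w^\sigma_j = w^\sigma_j(x) \ge 0$, $j \in [n]$, are
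\[
  w^\sigma_j := \ell_j(y) \quad \text{for } j \notin A, \qquad w^\sigma_{a_t} := \varphi_x(B \cup \{t\}) - \varphi_x(B),
\]
where $B$ is the set of labels preceding $t$ in $\sigma$.
\end{defi}

Let $T(x) := \sum_j \ell_j(y) + \varphi_x([s])$. If the value $y$ is taken $N_y$ times on $X$ and $N'_y$ times on $X'$, then $2^{-T(x)} = N_y/(|X| N'_y)$. Hence $T(x) \le L$. Moreover $2^{-T}$ is a sub-probability on $X'$, which gives $\EE\, T \ge \log|X'|$. The sum $\sum_j w^\sigma_j = T(x) - \sum_{j \in A} \ell_j(y)$ does not depend on $\sigma$, and by \eqref{eq:default} and \eqref{eq:type}
\begin{equation}\label{eq:total}
  \EE \sum_j w^\sigma_j \ \ge\ L - h\log(h^2+1) - h.
\end{equation}

A critical clause reveals the weight of those of its variables on which it is right, up to the error
\[
  \eta := h \log(h^2+1) + (h+1)\log L + h \log(2h+2) + 2 = O(h \log L).
\]

\begin{lem}\label{lem:reveal}
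Let $i \in [n]$ be random, with an arbitrary dependence on $x$. Then for every order $\sigma$
\[
  \log m + \eta \ \ge\ \Ent(i \mid x) + \EE \sum_{j \in \var(C_i(x)) \sm \{i\}} w^\sigma_j.
\]
\end{lem}
\begin{proof}
For $C \in G$ let $D = D(C,y)$ be the set of variables on which $C$ disagrees with $y$. Regard $C$ as a partial assignment, and for $x \in X'$ put
\[
  Q_C(x) := Q_{C,1/L}(y) \cdot \prod_{t \in [s]} \frac12 \left( 2^{-w^\sigma_{a_t}} + \frac{\mathbf 1(a_t \in D)}{\max(|D|,1)} \right).
\]
Here $2^{-w^\sigma_{a_t}}$ is the conditional probability of $a_t$, given $y$ and the $a_r$ with $r$ preceding $t$. So $Q_C$ is a sub-probability.

Now let $C = C_i(x)$ and $J := \var(C) \sm \{i\}$. Then $C$ agrees with $x$ on $J$. Thus it agrees with $y$ on $J \sm A$, and $J \cap A \subseteq D \subseteq A \cup \{i\}$. In particular $|D| \le h+1$. Since $\sum_j \ell_j(y) \le L$, Lemma \ref{lem:hint} gives
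\[
  -\log Q_{C,1/L}(y) \le \sum_j \ell_j(y) - \sum_{j \in J \sm A} w^\sigma_j + (h+1)\log L + 2.
\]
The negative logarithm of the factor for $t$ is at most $\log(2h+2)$ if $a_t \in J$, and it is always at most $w^\sigma_{a_t}+1$. Altogether
\[
  -\log Q_C(x) \le T(x) - \sum_{j \in J} w^\sigma_j + (h+1)\log L + h\log(2h+2) + 2.
\]
Insert this into \eqref{eq:gibbs}, and use $T(x) \le L$ and \eqref{eq:type}. Finally $\Ent(C_i(x) \mid x) = \Ent(i \mid x)$, because the critical clauses of $x$ are distinct.
\end{proof}

\subsection{A random order}\label{sec:order}

Give every label $t$ an exponentially distributed time $\tau_t$ of rate $\rho_t$, independently of each other and of $x$. Let $\sigma$ order the labels by \emph{decreasing} time. We write $w_j$ for the average of $w^\sigma_j$ over the times. We write $w^{(t)}_j$ for the average obtained when the label $t$ is moved to the end of $\sigma$. By averaging, Lemma \ref{lem:reveal} and \eqref{eq:total} also hold for the weights $w$ and $w^{(t)}$.

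Moving a label to the end changes the weights, but the changes cancel in the game:

\begin{lem}\label{lem:sym}
For every $x \in X'$ we have
\[
  \sum_{t \in [s]} \rho_t \sum_j M_x(a_t,j)\, w^{(t)}_j = \sum_{t \in [s]} \rho_t \sum_j M_x(a_t,j)\, w_j.
\]
\end{lem}
\begin{proof}
The weights outside $A$ do not depend on the order. So with $d_{tr} := \rho_t (w^{(t)}_{a_r} - w_{a_r})$ we have to show $\sum_{t,r} M_x(a_t,a_r)\, d_{tr} = 0$. The total weight does not depend on the order either, and thus $\sum_r d_{tr}=0$ for each $t$. We may therefore replace $M_x(a_t,a_r)$ by $M_x(a_t,a_r)-1/2$, which is antisymmetric in $t,r$. It remains to show $d_{tr}=d_{rt}$ for $t \ne r$.

Let $B_z$ be the set of labels other than $t,r$ with time greater than $z$. Moving $t$ to the end changes the weight of $a_r$ only if $\tau_t > \tau_r$. The change is then $\Delta(B_{\tau_r})$, where
\[
  \Delta(B) := \varphi_x(B \cup \{r\}) + \varphi_x(B \cup \{t\}) - \varphi_x(B) - \varphi_x(B \cup \{r,t\}).
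\]
Hence $d_{tr} = \rho_t \rho_r \int_0^\infty e^{-(\rho_t+\rho_r)z}\, \EE_\tau[\Delta(B_z)]\, dz$, and this is symmetric in $t,r$.
\end{proof}

\subsection{Exchanging a heavy variable}\label{sec:exchange}

In Lemma \ref{lem:reveal} the term $j=i$ is missing, whereas the game counts it with factor $1/2$. For $i=a_t$ the next lemma restores this term.

\begin{lem}\label{lem:exchange}
For every label $t$ we have
\[
  \log m + \eta + \tfrac14 \ \ge\ \EE \sum_j M_x(a_t,j)\, w^{(t)}_j.
\]
\end{lem}
\begin{proof}
Partition $X'$ into \emph{fibres} according to $y$ and $(a_r)_{r \ne t}$. A fibre has the form $\{u \oplus a : a \in \Phi\}$, where $\Phi$ is the set of values of $a_t$ on it. Conditionally on the fibre we have $x = u \oplus a$, with $a = a_t$ uniform in $\Phi$, and $w^{(t)}_a = g := \log|\Phi|$. For $j \ne a$ the weight $w^{(t)}_j$ depends only on $j$ and the fibre, and we call it $v_j$.

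Let $b$ be a second uniform element of $\Phi$, independent of $a$. We apply Lemma \ref{lem:reveal} with the weights $w^{(t)}$ to $i=a$ and to $i=b$, and add the two inequalities with factors $3/4$ and $1/4$. It suffices to compare the right-hand sides on each fibre. So probabilities and expectations now refer to one fibre.

The clause $C_a(x)$ covers $u$, and thus it is one and the same clause $R$ for all $a \in \Phi$. For $b \ne a$ we have
\begin{equation}\label{eq:both}
  a \in \var(C_b(x)),
\end{equation}
since otherwise $C_b(x)$ would cover the solution $u \oplus b$. So in the inequality for $i=b$, the entropy term contributes $g$, and the term $j=a$ contributes $g(1-1/|\Phi|) \ge g-1$. With the factor $1/4$ these give at least $g/2 - 1/4 = M_x(a,a)\,w^{(t)}_a - 1/4$.

It remains to compare the coefficients of $v_j$, that is, to show for each $j$ that
\begin{multline}\label{eq:coeff}
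  \tfrac34 \Pr[j \ne a,\ j \in \var(R)] + \tfrac14 \Pr[j \notin \{a,b\},\ j \in \var(C_b(x))] \\
  \ge\ \EE[\mathbf 1(j \ne a)\, M_x(a,j)].
\end{multline}
If $j \notin \var(R)$, then the right-hand side is $0$. If $j \in \Phi$, then by \eqref{eq:both} we have $M_x(a,j) \le 1/2$ whenever $a \ne j$, and the first term on the left suffices.

So let $j \in \var(R) \sm \Phi$. Put
\[
  \Phi_j := \{a \in \Phi : a \notin \var(C_j(u \oplus a))\}, \qquad \alpha := |\Phi_j|/|\Phi|.
\]
The right-hand side of \eqref{eq:coeff} equals $(1+\alpha)/2$. For $a \in \Phi_j$ the clause $C_j(u \oplus a)$ covers $u \oplus j$. So it is the same clause for all $a \in \Phi_j$, and it contains no variable of $\Phi_j$. For $a,b \in \Phi_j$ we thus have $b \notin \var(C_j(x))$, and Lemma \ref{lem:tour} yields $j \in \var(C_b(x))$. The left-hand side of \eqref{eq:coeff} is therefore at least
\[
  \frac{3+\alpha^2}{4} = \frac{1+\alpha}{2} + \frac{(1-\alpha)^2}{4}. \qedhere
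\]
\end{proof}

We are ready for the main result of this section:

\begin{thm}\label{thm:iso}
$\ISO(m) \le m^2 \cdot 2^{O(\sqrt{\log m \log\log m})}$ as $m \to \infty$.
\end{thm}
\begin{proof}
Let $\rho_0 := 1 - \sum_{t \in [s]} \rho_t$. For every $x \in X'$ we have $\sum_{i \notin A} p_x(i) \le \rho_0$. If $\rho_0>0$, we apply Lemma \ref{lem:reveal} to a random index which, given $x$, takes each value $i \notin A$ with probability at least $p_x(i)/\rho_0$. With Lemma \ref{lem:game}, Part 2, we get
\[
  \rho_0 (\log m + \eta) \ \ge\ \EE \sum_{i \notin A} p_x(i) \sum_{j \ne i} M_x(i,j)\, w_j.
\]
This also holds for $\rho_0=0$. The missing terms $j=i$ add up to $\frac12 \sum_{i \notin A} p_x(i) \ell_i(y)$. This is at most $\frac12(L/h+1)$, by the definition of heavy variables and by \eqref{eq:default}.

Let $\tilde p_x(i) := p_x(i)$ for $i \notin A$, and $\tilde p_x(a_t) := \rho_t$. We add the inequalities of Lemma \ref{lem:exchange} with factors $\rho_t$, and use Lemma \ref{lem:sym}:
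\[
  \log m + \eta + \frac{L}{2h} + 1 \ \ge\ \EE \sum_j w_j \sum_i \tilde p_x(i) M_x(i,j).
\]
The rounding has removed a total mass of at most $s/h^2 \le 1/h$ from $p_x$. So by Lemma \ref{lem:game} the inner sum is at least $1/2-1/h \ge 0$. Together with \eqref{eq:total} we obtain
\[
  \log m \ge L/2 - O(L/h + h\log L).
\]
The choice $h := \lceil \sqrt{L/\log L}\, \rceil$ gives $\log m \ge L/2 - O(\sqrt{L \log L})$. Hence $L = O(\log m)$, and then $L \le 2\log m + O(\sqrt{\log m \log\log m})$.
\end{proof}

\section{Constructions}

Our lower bounds use the standard substitution of parities for variables (``xorification''; see for example \cite{FHRSV}). It multiplies the full clauses faster than the shorter clauses.

\subsection{Parity substitution}

\begin{defi}
Consider a hitting clause-set over $[r]$ and disjoint non-empty blocks $V_1,\dots,V_r$ of variables. The \textbf{parity substitution} replaces each clause $C$ by all subcubes which fix exactly the variables in $\bigcup_{j \in \var(C)} V_j$, such that the parity on $V_j$ is $C(j)$ for each $j \in \var(C)$.
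\end{defi}

There are $\prod_{j \in \var(C)} 2^{|V_j|-1}$ such subcubes, and they partition the preimage of $C$ under the map which takes the parities of the blocks. So the hitting property and unsatisfiability are preserved. Every preimage of an isolated solution is an isolated solution.

We can now determine the exponent for unpaired full clauses:

\begin{thm}\label{thm:main}
For all sufficiently large $t$, both $\UFC(t)$ and $\ISO(t)$ lie between
\[
  \frac{t^2}{128 \log^2 t} \qquad \text{and} \qquad t^2 \cdot 2^{O(\sqrt{\log t \log\log t})}.
\]
In particular both are $t^{2+o(1)}$.
\end{thm}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:iso} and Corollary \ref{cor:kernel}.

For $s \ge 1$ and $r := 2s+1$ consider the $r$ cyclic shifts of $1\,0^s\,{*}^s$. Up to reflection these subcubes occur in \cite[Theorem 2.8]{FHK}. They are pairwise disjoint, since of any two positions on the cycle one follows the other within $s$ steps. The point $0^r$ is an isolated solution. Substituting blocks of size two gives $m_s := r\,2^{s+1}$ non-full clauses with at least $2^r = m_s^2/(2r^2)$ isolated solutions. Adding all solutions as full clauses gives an element of $\UHIT$ with shortfall $m_s-2r$ and at least $2^r$ unpaired full clauses.

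Take the largest $s$ with $m_s \le t$. Then $t < m_{s+1} \le 4m_s$ and $r < 2\log t$, and so $2^r > t^2/(128\log^2 t)$.
\end{proof}

These examples also have many paired full clauses. To avoid them we start from an irreducible partition.

\begin{lem}\label{lem:lift}
If $F \in \UHIT$ is irreducible and $c(F)>2$, then every parity substitution of $F$ is irreducible.
\end{lem}
\begin{proof}
By induction it suffices to replace one variable $v$ by the parity of $v',v''$. Let $Z$ be a subcube which is the union of at least two new parts. Note that a new part fixes both of $v',v''$ or neither.

If $Z$ fixes both, then its image under the parity map is a subcube which fixes $v$ and is the union of at least two parts of $F$. This is impossible.

If $Z$ fixes exactly one of them, then all its parts fix both. So the two halves of $Z$ with respect to the other variable are unions of parts, and by the first case they are single parts. Their images form an fs-pair of $F$, which is again impossible.

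If $Z$ fixes neither, then $Z$ is the preimage of a subcube $Z_0$ which leaves $v$ free and is a union of parts of $F$. If $Z_0$ were a single part, then so would be $Z$. Thus $Z_0$ is the whole cube, and so is $Z$.
\end{proof}

\subsection{A partition from the Hamming code}

We take $\ZZ/7\ZZ$ as the set of variables. For $i \in \ZZ/7\ZZ$ and $\varepsilon \in \{0,1\}$ let $K_i^\varepsilon$ be the subcube given by
\[
  x_i = \varepsilon, \qquad x_{i+1}=x_{i+2}=x_{i+4}=1-\varepsilon.
\]
It fixes the set $U_i := i+\{0,1,2,4\}$. These sign patterns are the rows of the classical circulant weighing matrix of order $7$ and weight $4$, together with their negatives. Let $\mathcal H$ be the set of points with even parity on every $U_i$; this is the Hamming code.

\begin{lem}\label{lem:hamming}
The $14$ subcubes $K_i^\varepsilon$ and the $16$ points of $\mathcal H$ form an irreducible partition of $\{0,1\}^7$.
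\end{lem}
\begin{proof}
The configuration is invariant under $i \mapsto i+1$ and $i \mapsto 2i$, and these maps together act transitively on unordered pairs of variables. The subcubes $K_0^\varepsilon$ require $x_1=x_2$, while the $K_1^\varepsilon$ require $x_1 \ne x_2$. Also $K_i^0$ and $K_i^1$ are disjoint. So all $14$ subcubes are disjoint, and they cover $112$ points.

The symmetric difference of $U_0$ and $U_1$ is $U_3$. By symmetry the seven sets $U_i$ are thus the non-zero vectors of a $3$-dimensional binary space, and so $|\mathcal H| = 16$. As $K_i^\varepsilon$ has odd parity on $U_i$, it avoids $\mathcal H$. Hence we have a partition, and the points of $\mathcal H$ are isolated solutions of the $14$ clauses.

Let $Z$ be a subcube which is the union of at least two parts. Assume that $Z$ avoids $\mathcal H$. Then it has at least $16$ points, and so it fixes at most three variables. But every non-trivial parity check of $\mathcal H$ has four variables, and therefore $\mathcal H$ takes all values on any three variables. This is a contradiction.

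So there is $x \in Z \cap \mathcal H$. Let $I \ne \emptyset$ and $J$ be the sets of free and of fixed variables of $Z$. Draw an arc $i \to j$ if $j \in \var(C_i(x)) \sm \{i\}$. Three arcs leave each vertex, which makes $21=\binom72$ arcs. By Lemma \ref{lem:tour} they form a regular tournament, and so as many arcs lead from $J$ to $I$ as from $I$ to $J$. For $i \in I$ the part $C_i(x)$ is contained in $Z$, and thus $i \to j$ for all $j \in J$. No arc then leads from $J$ to $I$, and it follows that $J = \emptyset$.
\end{proof}

\begin{thm}\label{thm:irr}
For every $n \ge 7$ there is an irreducible $P_n \in \UHIT$ with $n$ variables, $2^{n-3}$ full clauses, and at most $14 \cdot 2^{4n/7}$ other clauses. For $k := \delta(P_n)$ we have $k - 46\,k^{4/7} \le \fc(P_n) \le k$.
\end{thm}
\begin{proof}
Apply parity substitution to the partition of Lemma \ref{lem:hamming}, with blocks of sizes $\lfloor n/7 \rfloor$ or $\lceil n/7 \rceil$ adding up to $n$. Each point yields $2^{n-7}$ points, and each $K_i^\varepsilon$ yields at most $2^{4n/7}$ subcubes. The result is irreducible by Lemma \ref{lem:lift}. Corollary \ref{cor:kernel} gives $2^{n-3} \le k$, and so $\sh(P_n) \le 14\,(8k)^{4/7} \le 46\,k^{4/7}$.
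\end{proof}

\subsection{All large deficiencies}

\begin{lem}\label{lem:glue}
Consider pair-free $F_0,F_1 \in \UHIT$, each with at least one variable, and an integer $N \ge \max(n(F_0),n(F_1))$. Then there is a pair-free $F \in \UHIT$ with
\[
  n(F) = N+2, \qquad \fc(F) = \fc(F_0)+\fc(F_1), \qquad \delta(F) = \delta(F_0)+\delta(F_1)+N.
\]
\end{lem}
\begin{proof}
We use the unit-extension of \cite{KZ16}: add a new literal $w$ to all clauses, and add the clause $\{\ol w\}$. This preserves membership in $\UHIT$, pair-freeness, $\delta$ and $\fc$. So we may assume that $F_0$ and $F_1$ have the same $N$ variables. With new variables $u,v$ let
\[
  F := \big\{\{u,\ol v\},\{\ol u,v\}\big\} \cup \big\{C \cup \{u,v\} : C \in F_0\big\} \cup \big\{C \cup \{\ol u,\ol v\} : C \in F_1\big\}.
\]
Then $F \in \UHIT$, with the stated parameters. The first two clauses clash twice, and they are shorter than all others. A clause coming from $F_0$ and a clause coming from $F_1$ clash at least twice. So $F$ is pair-free.
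\end{proof}

\begin{thm}\label{thm:pairfree}
For all sufficiently large $k$ we have
\[
  k - O(k^{4/7}) \ \le\ \FCP(k) \ \le\ k - k^{1/2-o(1)}.
\]
\end{thm}
\begin{proof}
If $F$ is pair-free with deficiency $k$ and $f \ge k/2$ full clauses, then $f \le k$ and $k/2 \le \UFC(k-f)$. Theorem \ref{thm:main} gives $k-f \ge k^{1/2-o(1)}$, which is the upper bound.

For the lower bound let $f$ be the largest multiple of $16$ with $f \le k-150\,k^{4/7}$. Write $f = \sum_{n \in I} 2^{n-3}$, where $7 \le n \le \log k+3$ for $n \in I$. Combine the $P_n$, $n \in I$, one after another by Lemma \ref{lem:glue}, always with the least admissible $N$. The result $F$ is pair-free, with $\fc(F)=f$ and $n(F) = O(\log k)$, and
\[
  \sh(F) \le \sum_{n \in I} 14 \cdot 2^{4n/7} + O(\log^2 k) \le 141\,k^{4/7} + O(\log^2 k).
\]
So for large $k$ the number $N := k-\delta(F)-2$ is at least $\max(n(F),3)$. Combining $F$ and $\mathcal F_3$ with this $N$ gives deficiency exactly $k$ and $f+2$ full clauses.
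\end{proof}

\section{Applications to covering systems}

The outlook of \cite{KZ15} proposes to study full clauses for non-boolean variables and for covering systems. In these settings we can find the exact exponent also when \emph{all} full clauses are required to be unpaired.

A \textbf{disjoint covering system} is a partition of $\ZZ$ into finitely many residue classes. Let $N>1$ be the least common multiple of the moduli, and call the classes of modulus $N$ \textbf{full}. The system is \textbf{line-free} if there is no prime $p \mid N$ for which some residue class modulo $N/p$ is a union of full classes. It is \textbf{irreducible} if no union of at least two, but not all, of its classes is a residue class. An irreducible system with composite $N$ is line-free.

Similarly, consider a partition of $D_1 \times \dots \times D_n$, where $n \ge 1$ and $2 \le |D_i| < \infty$, into subcubes. Here a subcube fixes some coordinates to single values and leaves the others free. The one-point parts are called \textbf{full}. The partition is \textbf{line-free} if no axis-parallel line is a union of full parts.

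We need the following fact from \cite{FR}, and include the short proof. In a tournament, $\In(j)$ is the set of vertices beating $j$, and $\Out(j)$ is the set of vertices beaten by $j$.

\begin{lem}[\cite{FR}]\label{lem:third}
If every vertex of a finite non-empty tournament is beaten by some vertex, then there is a probability distribution $p$ on the vertices with $p(j) \le 1/3$ and $p(\In(j)) \ge (1-p(j))/2$ for all $j$.
\end{lem}
\begin{proof}
The minimax theorem gives $p$ with $p(\In(j)) \ge p(\Out(j))$ for all $j$, which is the second inequality. Fix $j$, and let $I := \In(j)$. If $p(I)=0$, then $p(j)=1$, and the inequality fails at a vertex beating $j$. So $p(I)>0$. In the sum $\sum_{i \in I} p(i)\,(p(\In(i))-p(\Out(i))) \ge 0$ the arcs inside $I$ cancel, and what remains is at most $p(I)\,(p(\Out(j))-p(j))$. Hence $p(j) \le p(\Out(j)) \le (1-p(j))/2$.
\end{proof}

\begin{thm}\label{thm:cover}
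There is an absolute constant $K$ with the following property. If a line-free disjoint covering system, or a line-free subcube partition over arbitrary finite domains, has $f$ full parts and $m$ other parts, then $f \le K m^3$.
\end{thm}
\begin{proof}
We assume $f \ge 1$. For a covering system with prime factorisation $N = \prod_{i=1}^n q_i^{e_i}$, we identify $\ZZ/N\ZZ$ with $\prod_i \ZZ/q_i^{e_i}\ZZ$. The \emph{lines} in direction $i$ are the residue classes modulo $N/q_i$. We say that a class \emph{fixes} $i$ if its modulus is divisible by $q_i^{e_i}$. Then in both settings a part defines a partial assignment on the coordinates it fixes, and it is a union of lines in every other direction.

Let $X$ be the set of points forming full parts. For $x \in X$ and $i \in [n]$ choose a point $x^i \notin X$ on the line through $x$ in direction $i$, and let $C_i(x)$ be the part containing $x^i$. This part does not contain $x$, and so it fixes $i$. Its partial assignment disagrees with $x$ exactly at $i$. In particular $C_i(x) \ne C_j(x)$ for $i \ne j$. Moreover $C_i(x)$ fixes $j$ or $C_j(x)$ fixes $i$, since otherwise both would contain the point obtained from $x$ by making both changes. So there is a tournament on $[n]$ in which $i$ beats $j$ only if $C_i(x)$ fixes $j$. As $C_i(x)$ is not full, every $i$ is beaten. Let $p_x$ be given by Lemma \ref{lem:third}.

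Now let $x$ be uniform in $X$, and define $\ell_j(x)$ as in Subsection \ref{sec:hint}, so that $\sum_j \ell_j(x) = L := \log f$. Let $\kappa(x) := 2+\lceil \sum_j \min(\ell_j(x),1) \rceil$. For a non-full part $C$ we use the sub-probability $Q_C := \sum_{z \ge 2} z^{-2} Q_{C,1/z}$, where $z$ runs through the integers. Lemma \ref{lem:hint} with $\theta = 1/\kappa(x)$ yields
\[
  -\log Q_{C_i(x)}(x) \le L - \sum_{j \in \Out(i)} \ell_j(x) + 3\log\kappa(x) + 2.
\]
Given $x$, choose $i$ according to $p_x$. Every $j$ lies in $\Out(i)$ with probability at least $1/3$. All but at most three $j$ have $p_x(j) \le 1/4$, and for these the probability is at least $3/8 = 1/3+1/24$. The expected value of $\sum_{j \in \Out(i)} \ell_j(x)$ is therefore at least $L/3 + (\kappa(x)-6)/24$. By \eqref{eq:gibbs}
\[
  \log m \ \ge\ \frac L3 - \max_{z \ge 2} \Big( 3\log z + 2 - \frac{z-6}{24} \Big),
\]
and the maximum is a finite absolute constant.
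\end{proof}

The matching example follows an old pattern. It is $\mathcal F_3$ with the value $1$ replaced by all non-zero values, as in \cite[Section 3.1]{FHK}. Covering systems of this kind go back to \cite{Porubsky,Korec}.

\begin{examp}\label{exp:cover}
Let $N = q_1q_2q_3$ be a product of three distinct primes. Take the classes $(0,b,{*})$, $({*},0,c)$, $(a,{*},0)$, $(a,b,c)$ for all $a,b,c \ne 0$, together with $(0,0,0)$. This is a disjoint covering system with
\[
  m = q_1+q_2+q_3-3, \qquad f = (q_1-1)(q_2-1)(q_3-1)+1.
\]
It is irreducible, since every line which is not a part meets a part of another direction, and every plane meets a part not contained in it. For large consecutive primes we get $f = (1+o(1))\,(m/3)^3$.
\end{examp}

\section{Conclusion and Outlook}

We have measured how much the Smarandache lower bound of \cite{KZ15} depends on expansion. In $\UHIT$, having more than $k$ full clauses at deficiency $k$ forces all of them to be paired. A shortfall of $t$ allows $t^{2+o(1)}$ exceptions, and no more. Without any fs-pairs one still reaches $(1-o(1))k$ full clauses, but the shortfall is then a power of $k$. We have not determined this power:

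\begin{quest}
Is $k-\FCP(k) = k^{4/7+o(1)}$?
\end{quest}

Parity substitution gives a smaller exponent as soon as there is an irreducible $F \in \UHIT$ with $n \ge 3$ variables and a full clause, in which all non-full clauses have fewer than $4n/7$ variables. By Lemma \ref{lem:tour} some non-full clause must have at least $(n+1)/2$ variables. This bound is attained for $n=3$ by $\mathcal F_3$, and for $n=7$ by Lemma \ref{lem:hamming}.

Two further questions concern the lower-order factors:

\begin{quest}
Is $\ISO(m) = O(m^2)$? Can $K$ in Theorem \ref{thm:cover} be replaced by $1/27+o(1)$ as $m \to \infty$?
\end{quest}

\end{document}
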